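# Reciprocal and Non-Reciprocal Delays in Asynchronous Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence guarantee for ASAPP, the asynchronous pose graph optimization (PGO) method of Tian, Koppel, Bedi and How, requires a stepsize of order $1/B$, where $B$ is the largest delay. We ask whether it matters that a link is slower in one direction than in the other. For constant delays near a minimizer, this asymmetry is decisive. At low noise, one explicit stepsize gives local linear convergence under all reciprocal delays, however long. In contrast, once any link transmits a nonzero net force, no stepsize is stable under all non-reciprocal delays. This happens for almost every small measurement error whenever the robot-level graph has a cycle. Both results follow from exact spectral criteria. With block-Hessian preconditioning, we also determine the low-noise stepsize threshold up to constants. It is $\min\{1,\,1/(p\sqrt{\sigma B\min(b,\sigma B)})\}$, where $p$ is the update probability, $b$ is the delay asymmetry around cycles, and $\sigma$ measures the forces and torques between robots.

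## I. Introduction

In distributed PGO, each robot refines its trajectory using copies of its neighbors' poses. Tian et al. [1] proved that these copies may be out of date. Their method, ASAPP, converges to first-order critical points when delays are at most $B$ and the stepsize is of order $1/B$. Yet their simulation uses one stepsize for every delay tested, and every run converges. This suggests asking which delays actually force small steps.

A worst-case bound does not distinguish the two directions of a link. Nor is there an obvious reason to distinguish them, since scalar consensus tolerates all constant link delays. PGO differs in two respects. Noisy measurements leave forces between the robots even at the optimum, and the symmetry group of the cost is not commutative. We show that these two features together make the direction of delay matter.

**Contributions.** We study the unmodified ASAPP update near a minimizer of PGO or of a rank-restricted relaxation, with a constant delay on each directed link.

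1. We give necessary and sufficient conditions for a delay-independent stepsize, one for reciprocal delays and one for arbitrary delays (Theorem 1).
2. We show that a nonzero net force on any link violates the second condition. Moving a single tick of delay from one direction of a link to the other can destabilize the global minimizer (Theorem 2).
3. We prove matching upper and lower bounds on the stepsize at low noise (Theorem 3). Locally, the order $1/B$ improves to a constant for reciprocal delays, and to $1/\sqrt B$ for bounded asymmetry.

### Preliminaries

We use Riemannian gradients and retractions as in [1]. The Stiefel manifold is $\mathrm{St}(d,r)=\{Y\in\mathbb R^{r\times d}:Y^\top Y=I\}$. The Lie algebra $\mathfrak{se}(r)$ consists of the infinitesimal rigid motions of $\mathbb R^r$. Its commutators span the translations when $r=2$, and the whole algebra when $r\ge3$. We write $\mathbf i=\sqrt{-1}$, and $v^*$ for the conjugate transpose. Tangent spaces are complexified when needed.

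## II. Related Work

### A. Distributed and Parallel PGO

The rank-restricted relaxations originate in SE-Sync [2], and [1] gives their global first-order guarantee under delay. Later solvers that run asynchronously use overlapping subdomains [3] or second-order dynamics [4]. Both are evaluated under delay experimentally, and the analysis in [4] is for synchronous communication. We know of no earlier analysis of delay asymmetry in PGO.

### B. Asynchronous Optimization and Delay Stability

For non-convex block descent, Ubl and Hale [5] give stepsizes that decrease with the round-trip delay of each link. Delay-independent stepsizes are known under diagonal dominance [6] and for convex consensus methods [7]. For scalar nodes, Hofbauer and So [8] characterize stability under all constant off-diagonal delays by weak diagonal dominance. Passivity yields robustness to constant delays in synchronization problems whose constraints can all be met [9]. Our energy estimate is of that type, but it must handle edge costs whose Hessians are indefinite.

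Replacing delays by phases is classical [10], as is the generalized Nyquist argument [11] used in Theorem 2. The closest work to our criteria is by Ruozzi and Tatikonda [12]. For symmetric matrices with scalar nodes, they show that scaled diagonal dominance is equivalent to positive definiteness on all double covers, and also on all covers. In PGO the corresponding conditions on double covers and cyclic covers differ, and they govern reciprocal and non-reciprocal delays respectively.

## III. Problem Formulation

Let $d\in\{2,3\}$ and $r\ge d$. Each vertex $a$ of the pose graph carries $X_a=[Y_a\ \ t_a]\in\mathrm{St}(d,r)\times\mathbb R^r$. Each edge $e=(a,a')$ carries a measurement $\widetilde T_e\in\mathrm{SE}(d)$, written as a homogeneous matrix, and weights $\Omega_e=\mathrm{diag}(w_{R,e}I_d,w_{t,e})\succ0$.

**Problem 1 (Rank-$r$ relaxation).** Minimize
$$f(x)=\tfrac12\sum_e\|\rho_e(x)\|_F^2,\qquad \rho_e(x)=(X_{a'}-X_a\widetilde T_e)\,\Omega_e^{1/2}.$$

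PGO is the case $r=d$ with $\det Y_a=1$, and all our results apply to it.

The poses are divided among $n\ge2$ robots, and $x_i$ collects those of robot $i$. Two robots that share a measurement form a *link*, whose total cost is $f_{ij}(x_i,x_j)$. The links form the robot-level graph $G_{\mathcal R}$, of maximum degree $\Delta$. We assume that $G_{\mathcal R}$ is connected, and that each robot's own poses form a connected subgraph.

Every edge cost is invariant under the action $[Y\ \ t]\mapsto[RY\ \ Rt+t']$ of $\mathrm{SE}(r)$. At a minimizer $x^\star$, the Hessian $H$ therefore vanishes on $\mathcal N=\{\xi x^\star:\xi\in\mathfrak{se}(r)\}$. We write $H_{ij}$ for its robot-level blocks.

**Assumption 1 (Nondegeneracy).** The point $x^\star$ is a local minimizer, $\ker H=\mathcal N$, and $H_{ii}\succ0$ for all $i$.

Theorem 3 shows that this holds automatically for global minimizers at low noise.

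## IV. Algorithm and Delay Model

At tick $k$, each robot $i$ in a random set $A_k$ performs the ASAPP update
$$x_i^{k+1}=\mathrm{Retr}_{x_i^k}\Big(-\gamma M_i\,\mathrm{grad}_i f\big(x_i^k,(x_j^{k-B_{ij}})_{j\ne i}\big)\Big).\tag{1}$$
The other robots keep their values. The sets $A_k$ are i.i.d., with $\Pr(i\in A_k)=p>0$ for every $i$. One uniformly chosen robot per tick gives Algorithm 1 of [1], with $p=1/n$. Independent activations give discretized Poisson clocks, and $p=1$ gives a deterministic method.

The preconditioner $M_i$ is smooth, symmetric and positive definite. We call it *plain* if $M_i=I$. We call it *Newton* if at $x^\star$ it is the inverse of robot $i$'s Hessian block, which is the operator that the preconditioner of [1] approximates.

A *delay pattern* assigns a constant integer $B_{ij}\ge0$ to each directed link, and we set $B_{ii}=0$. Let $B$ bound all the delays. The *skew* of the pattern is
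$$b=\max_{\mathcal C}\Big|\sum_{(i,j)\in\mathcal C}(B_{ij}-B_{ji})\Big|,$$
where $\mathcal C$ ranges over the oriented simple cycles of $G_{\mathcal R}$. For a tree, $b=0$. The skew compares the times needed to go around a cycle in its two directions. It vanishes for *reciprocal* delays, meaning $B_{ij}=B_{ji}$. It still vanishes if each robot adds its own fixed sending and receiving times.

## V. Convergence Analysis

All proofs are in the appendix.

### A. Local View of the Algorithm

Give the tangent space at $x_i^\star$ the inner product $\langle\cdot,M_i^{-1}\cdot\rangle$, and write $H$ in orthonormal bases. Let $D$ be its block diagonal part and let $L=\|D\|$. In the Newton case, $D=I$. The linearization of (1) is
$$v^{k+1}=v^k-\gamma\Pi_k\eta^k,\qquad \eta_i^k=\sum_jH_{ij}v_j^{k-B_{ij}},\tag{2}$$
where $\Pi_k$ keeps the blocks in $A_k$. Define
$$h=\gamma p,\qquad H(z)=\big(z^{-B_{ij}}H_{ij}\big)_{ij},\qquad P(z)=\frac{z-1}{h}I+H(z).$$

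**Definition 1.** The minimizer is *stable* if $\sum_k\mathbb E\|\eta^k\|^2<\infty$ for every initial history in (2). It is *unstable* if $\det P$ has a zero with $|z|>1$.

In the second case, $\mathbb Ev^k$ and $\mathbb E\eta^k$ grow exponentially for some history. In the first case, the nonlinear algorithm converges locally.

**Lemma 1 (Local convergence).** Let Assumption 1 hold and let $x^\star$ be stable. If the initial history of (1) is within distance $\delta$ of $x^\star$, then with probability $1-O(\delta)$ the iterates converge linearly to a rigid motion of $x^\star$.

### B. Exact Conditions for a Delay-Independent Stepsize

A *twist* assigns unit complex numbers $u_{ij}=\overline{u_{ji}}$ to the directed links. A *signing* is a twist with values $\pm1$. Let $H[u]$ be the Hermitian matrix obtained by multiplying each off-diagonal block $H_{ij}$ by $u_{ij}$.

Replacing $u_{ij}$ by $\bar c_iu_{ij}c_j$, with $|c_i|=1$, does not change the spectrum of $H[u]$. We can therefore *normalize* any twist to equal $1$ on a fixed spanning tree of $G_{\mathcal R}$.

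For $z=e^{\mathbf i\omega}$ with $|\omega|\le\pi$, write
$$z^{-B_{ij}}=e^{-\mathbf i\theta_{ij}}u_{ij},\qquad \theta_{ij}=\tfrac{\omega}{2}(B_{ij}+B_{ji}),\qquad u_{ij}=e^{-\mathbf i\omega(B_{ij}-B_{ji})/2}.\tag{3}$$
After normalization, $|u_{ij}-1|\le b|\omega|/2$. The next lemma shows that signings control all the symmetric phases $\theta_{ij}$ at once.

**Lemma 2 (Signs control reciprocal delay).** Let $z$ and $u$ be as in (3), and let $\delta\ge0$. Suppose that $H[su]\succeq-\delta I$ for every signing $s$. Then $Z=H(z)+\delta I$ satisfies
$$\|Zv\|^2\le2(1+\Delta)(L+\delta)\,\mathrm{Re}\,v^*Zv\qquad\text{for all }v.$$

**Theorem 1 (Exact criteria).** Let Assumption 1 hold, and put $\gamma_0=1/((1+\Delta)L)$.

(a) If $H[s]\succeq0$ for every signing $s$, then $x^\star$ is stable for every $\gamma\in(0,\gamma_0)$ and every pattern of zero skew. Otherwise, for every $\gamma>0$, some reciprocal pattern makes it unstable.

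(b) If $H[u]\succeq0$ for every twist $u$, then $x^\star$ is stable for every $\gamma\in(0,\gamma_0)$ and every pattern. Otherwise, for every $\gamma>0$, some pattern makes it unstable.

Neither criterion depends on the preconditioner or on $p$. Both hold at every noise level when $G_{\mathcal R}$ is a tree. Criterion (a) is a finite test, involving at most 64 matrices for five robots.

### C. Forces Between Robots Cause Instability

The net force and torque on a link are described by the linear functional
$$g_{ij}(\xi)=\frac{d}{dt}\Big|_{t=0}f_{ij}(e^{t\xi}x_i^\star,x_j^\star),\qquad\xi\in\mathfrak{se}(r).$$

**Lemma 3 (Commutator identity).** For all $\xi,\zeta\in\mathfrak{se}(r)$,
$$\langle\xi x_i^\star,H_{ij}\,\zeta x_j^\star\rangle-\langle\zeta x_i^\star,H_{ij}\,\xi x_j^\star\rangle=g_{ij}([\xi,\zeta]).$$

Define the *stress* of the minimizer by
$$\sigma=\max\big\{g_{ij}([\xi,\zeta]):\ \{i,j\}\text{ a link},\ \|\xi x^\star\|\le1,\ \|\zeta x^\star\|\le1\big\}.$$
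A nonzero net force on any link gives $\sigma>0$. For $r\ge3$, so does a nonzero net torque.

**Theorem 2 (Instability from asymmetry).** Let Assumption 1 hold and let $\sigma>0$. Then criterion (b) of Theorem 1 fails.

More precisely, take the Newton preconditioner, $\gamma\le1$, and a link $\{i,j\}$ attaining $\sigma$. Let $\tau,\beta$ be positive integers with
$$2\pi\beta\le\sigma\tau,\qquad h^2\sigma\beta\tau\ge10.\tag{4}$$
Set $B_{ij}=\tau+\beta$ and $B_{ji}=\tau-\beta$, and give every other directed link the delay $\tau$. Then $x^\star$ is unstable. Moreover, for iteration (1) started with all cached values equal to $x^0$, no constant $C$ satisfies
$$\mathbb E\|\mathrm{grad}f(x^k)\|^2\le C\big(f(x^0)-f(x^\star)\big)\tag{5}$$
for all $k$ and all $x^0$ near $x^\star$.

For comparison, when $x^\star$ is a global minimizer, the analysis in [1] gives (5) for small plain steps, even with the left side summed over $k$.

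### D. The Stepsize Threshold at Low Noise

With the convention $1/0=\infty$, define
$$\Gamma=\min\Big\{1,\ \frac{1}{p\sqrt{\sigma B\min(b,\sigma B)}}\Big\}.$$

**Theorem 3 (Sharp stepsize).** Fix the pose graph, its partition and weights, the true poses, and the rank $r$. Use the plain or Newton preconditioner. There are $\varepsilon_0,c,C>0$, depending only on these data, with the following property.

Suppose that all measurements are within $\varepsilon\le\varepsilon_0$ of their true values. Then every global minimizer $x^\star$ satisfies Assumption 1, criterion (a) of Theorem 1, and $\sigma\le C\varepsilon$. Furthermore:

(a) If $\gamma\le c\,\Gamma$, then $x^\star$ is stable for every pattern with delays at most $B$ and skew at most $b$.

(b) In the Newton case, if $b\ge2$ and $34\,\Gamma\le\gamma\le1$, then some such pattern makes $x^\star$ unstable.

(c) If $G_{\mathcal R}$ has a cycle, then $\sigma>0$ for almost every choice of measurements in this range.

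In particular, for almost every low-noise instance, one stepsize works for all constant delays if and only if $G_{\mathcal R}$ is a tree.

**Remark 1.** The threshold separates the roles of latency, asymmetry and noise.

*Relation with delay ($B$).* At zero skew, every $\gamma<\gamma_0$ is stable for all $B$. At fixed skew $b\ge2$ and positive stress, the Newton threshold decays as $B^{-1/2}$.

*Relation with noise ($\sigma$).* With unrestricted skew, the threshold is of order $\min\{1,1/(p\sigma B)\}$. The order $1/B$ is then necessary, but with a coefficient that diverges as the noise vanishes.

*Relation with buffering.* Adding delay can restore stability. Bounded, varying delays can be made constant by holding messages back, as in [13]. Suppose that all messages arrive, and that the robots tick at a common rate with unknown clock offsets $o_i$. Let each robot use the neighbor value stamped $\tau$ ticks before its own clock, with $\tau$ large enough for that value to have arrived. Then $B_{ij}=\tau+o_j-o_i$. This pattern has zero skew, so the offsets need not be corrected.

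## VI. A Worked Example

Take three robots with one pose in $\mathrm{SE}(2)$ each, and unit weights. Each edge of the cycle $1\to2\to3\to1$ measures no rotation and the translation $(\varepsilon,0)$.

Let $c_a$ be the unit heading vector of robot $a$, and put $S=\sum_{a<a'}\|c_a-c_{a'}\|^2$. The translation residuals sum to $-\varepsilon\sum_ac_a$. Hence
$$f\ge S+\tfrac{\varepsilon^2}{6}\Big\|\sum_ac_a\Big\|^2=\tfrac32\varepsilon^2+\big(1-\tfrac{\varepsilon^2}{6}\big)S.$$
For $0<\varepsilon<\sqrt6$, placing all three poses at the identity is therefore globally optimal.

Use as coordinates the heading $\phi_a$ and the position $(l_a,m_a)$. The quadratic part of $f$ is
$$\sum_a\Big[(\phi_{a+1}-\phi_a)^2+\tfrac12(l_{a+1}-l_a)^2+\tfrac12(m_{a+1}-m_a)^2-\varepsilon\phi_a(m_{a+1}-m_a)\Big].$$
The $l$ part stays nonnegative under every twist. If the twist has product $U$ around the cycle, the $(\phi,m)$ part splits into the three Fourier blocks
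$$\begin{pmatrix}2|1-u|^2&\varepsilon(1-u)\\ \varepsilon(1-\bar u)&|1-u|^2\end{pmatrix},\qquad u^3=U.$$
Such a block has a negative eigenvalue exactly when $0<|1-u|<\varepsilon/\sqrt2$.

Taking $U=1$ verifies Assumption 1. Criterion (b) fails for every $\varepsilon>0$. Taking $U=-1$ shows that criterion (a) holds exactly when $\varepsilon\le\sqrt2$. Some restriction on noise is thus necessary in Theorem 3, even for global minimizers.

In the Newton case, the Gram matrix of the constant $(\phi,m)$ directions is $3\left(\begin{smallmatrix}4&\varepsilon\\ \varepsilon&2\end{smallmatrix}\right)$, which gives $\sigma=\varepsilon/(3\sqrt{8-\varepsilon^2})$. Take $\varepsilon=1$, $p=1/3$ and $\gamma=0.3<\gamma_0$. The minimizer is stable under every reciprocal pattern, including the one with all delays equal to $8000$. By (4), it becomes unstable when the two delays on one link are changed to $8001$ and $7999$.

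## VII. Conclusion

Near a low-noise solution, constant delays restrict the stepsize of ASAPP only through the combination of asymmetry around cycles and stress between robots. We gave exact criteria for delay independence and found the sharp order of the threshold.

The results have three limitations. They are local, and the basin and rate in Lemma 1 may depend on the delays. The constants in Theorem 3 depend on the noiseless instance. Finally, for $p<1$ we prove instability of the mean and the failure of (5), but not almost-sure non-convergence. Whether the basin can be made uniform over reciprocal delays remains open.

## Appendix

### A. Proof of Lemma 1

Take the history $(x^{k-B},\dots,x^k)$ as the state. Each tick applies one of finitely many smooth maps $F_A$. All of them fix the constant histories on the orbit of $x^\star$. Choose coordinates $(y,w)$, centered at the constant history $x^\star$, in which these histories form $\{w=0\}$. Then
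$$F_A(y,w)=\Big(y+O(\|w\|),\ J_Aw+O\big(\|w\|(\|y\|+\|w\|)\big)\Big).$$

In the linearized iteration, $\|w^k\|\le C\sum_{l=k-B}^k\|\eta^l\|$ for $k\ge B$. Indeed, this sum controls every increment of $v$ in the window. It therefore also controls $Hv^k$, and $\ker H=\mathcal N$.

By stability, $V(w^0)=\sum_{k\ge0}\mathbb E\|w^k\|^2$ is a finite, positive definite quadratic form. It satisfies $\mathbb EV(J_Aw)=V(w)-\|w\|^2$. On a small ball, the nonlinear iteration therefore contracts $\sqrt{V(w)}$ in conditional expectation by a factor $\kappa<1$.

Let $k_*$ be the exit time from this ball. Then $\mathbb E[\|w^k\|1_{k<k_*}]\le C\kappa^k\delta$. Each step has length $O(\|w^k\|)$, so the expected path length up to exit is $O(\delta)$. Markov's inequality gives $\Pr(k_*<\infty)=O(\delta)$.

For $\kappa<\kappa_1<1$, the sum $\sum_{k<k_*}\kappa_1^{-k}\|w^k\|$ is almost surely finite. On $\{k_*=\infty\}$, this gives linear convergence to a point with $w=0$. ∎

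### B. Proof of Lemma 2

For each link, let $W_{ij}$ be the Hermitian matrix that keeps only blocks $(i,j)$ and $(j,i)$ of $H[u]$. With sums over unordered links, $Z=Z_1-\mathbf iZ_2$, where
$$Z_1=D+\delta I+\sum\cos\theta_{ij}\,W_{ij},\qquad Z_2=\sum\sin\theta_{ij}\,W_{ij}.$$

The matrices $S_s=H[su]+\delta I$ are positive semidefinite, and $S_s+S_{-s}=2(D+\delta I)$. Hence $\|S_sv\|^2\le2(L+\delta)v^*S_sv$.

Draw the signs $s_{ij}$ independently with means $\cos\theta_{ij}$. Their variances are $\sin^2\theta_{ij}$, so taking expectations gives
$$\|Z_1v\|^2+\sum\sin^2\theta_{ij}\|W_{ij}v\|^2\le2(L+\delta)\,v^*Z_1v.$$
Each block of $Z_2v$ has at most $\Delta$ summands. The sum on the left is therefore at least $\|Z_2v\|^2/\Delta$. The lemma follows from
$$\|Zv\|^2\le(1+\Delta)\big(\|Z_1v\|^2+\|Z_2v\|^2/\Delta\big),\qquad v^*Z_1v=\mathrm{Re}\,v^*Zv.\qquad∎$$

### C. Proof of Theorem 1

*Sufficiency.* In both cases, Lemma 2 applies with $\delta=0$ on the whole unit circle. In case (a), this is because the twist in (3) normalizes to $1$. With $\ell=2(1+\Delta)L$, we obtain $\|I-\frac2\ell H(z)\|\le1$ for $|z|=1$.

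Apply Parseval's identity to a sample path $v^{-B},\dots,v^K$, extended by zero. Keeping only the outputs at times $0,\dots,K$ gives
$$\sum_{k=0}^K\Big\|v^k-\frac2\ell\eta^k\Big\|^2\le\sum_{k=-B}^K\|v^k\|^2.$$
Equivalently,
$$\sum_{k=0}^K\langle v^k,\eta^k\rangle\ge\frac1\ell\sum_{k=0}^K\|\eta^k\|^2-\frac\ell4\sum_{k<0}\|v^k\|^2.$$
By (2), the conditional expectation of $\|v^{k+1}\|^2$ is $\|v^k\|^2-2h\langle v^k,\eta^k\rangle+h\gamma\|\eta^k\|^2$. Summing yields
$$h\Big(\frac2\ell-\gamma\Big)\sum_{k=0}^K\mathbb E\|\eta^k\|^2\le\|v^0\|^2+\frac{h\ell}2\sum_{k<0}\|v^k\|^2.$$
Since $2/\ell=\gamma_0$, this proves stability.

*Necessity.* Suppose that $H[u]$ has a negative eigenvalue. By continuity, we may take $u_{ij}=e^{-2\pi\mathbf im_{ij}/q}$ with integers $0\le m_{ij}<q$. For a signing, take $q=2$, so that $m_{ij}=m_{ji}$. For a large integer $N$, set
$$B_{ij}=N(qN+m_{ij}),\qquad z=\exp\Big(\frac{2\pi\mathbf i}{qN}+\frac{\mu}{qN^2}\Big).$$
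As $N\to\infty$, we have $z\to1$ and $z^{-B_{ij}}\to e^{-\mu}u_{ij}$, locally uniformly in $\mu\in\mathbb C$. Thus
$$\det P(z)\to\det\big(D+e^{-\mu}(H[u]-D)\big).$$
The limiting matrix has a negative eigenvalue at $\mu=0$ and is positive definite for large real $\mu$. Its determinant therefore vanishes at some $\mu>0$, but not identically. By Hurwitz's theorem, for large $N$ the function $\det P$ has a zero with $\mathrm{Re}\,\mu>0$, that is, with $|z|>1$. ∎

### D. Proof of Lemma 3

Let $F(R)=f_{ij}(Rx_i^\star,x_j^\star)$ for $R\in\mathrm{SE}(r)$, and extend $F$ smoothly to nearby matrices. Invariance gives
$$f_{ij}(e^{s\xi}x_i^\star,e^{t\zeta}x_j^\star)=F(e^{-t\zeta}e^{s\xi}).$$
Taking the mixed derivative at zero,
$$\langle\xi x_i^\star,H_{ij}\,\zeta x_j^\star\rangle=-F''(I)[\zeta,\xi]-F'(I)[\zeta\xi].$$
Exchange $\xi$ and $\zeta$ and subtract. The second derivatives cancel, leaving $F'(I)[\xi\zeta-\zeta\xi]=g_{ij}([\xi,\zeta])$. ∎

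Applied to the real and imaginary parts of a complex vector $\nu\in\mathcal N$, the lemma gives
$$|\mathrm{Im}\,\nu_i^*H_{ij}\nu_j|\le\tfrac\sigma2\|\nu\|^2.\tag{6}$$
On a link attaining $\sigma$, equality holds for some $\nu\ne0$, and conjugating $\nu$ gives either sign.

### E. Proof of Theorem 2

*A negative twist.* Choose a unit vector $\nu\in\mathcal N$ such that $\kappa=\nu_i^*H_{ij}\nu_j$ has $\mathrm{Im}\,\kappa=-\sigma/2$. Let $u_{ij}=e^{-\mathbf i\phi}$, and let $u=1$ on the other links. Since $H\nu=0$,
$$\nu^*H[u]\nu=2(\cos\phi-1)\,\mathrm{Re}\,\kappa-\sigma\sin\phi.\tag{7}$$
This is negative for small $\phi>0$, which proves the first assertion.

From now on, $D=I$. Since $H\succeq0$, we have $\|H_{ij}\|\le1$. Hence $|\kappa|\le1/2$ and $\sigma\le1$. For $0<\phi\le\sigma$, expression (7) is at most $\phi^2/2-\frac56\sigma\phi\le-\sigma\phi/3$.

*A resonant frequency.* Let $K(w)$ be $I-H$ with block $(i,j)$ multiplied by $w^{-1}$ and block $(j,i)$ by $w$. Then
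$$z^\tau P(z)=\chi(z)I-K(z^\beta),\qquad\chi(z)=z^\tau(z-1+h)/h.$$
As $h\le1$, all zeros of $\chi$ lie in the open unit disc. The argument of $\chi(e^{\mathbf i\omega})$ starts at $0$ and has derivative greater than $\tau$. It thus equals $2\pi$ at some $\omega_*\in(0,2\pi/\tau]$.

We have $|e^{\mathbf i\omega}-1+h|^2\le h^2+\omega^2$, and (4) gives $\beta\omega_*\le\sigma$. Using (4) again,
$$0<\chi(e^{\mathbf i\omega_*})\le1+\frac{\omega_*^2}{2h^2}\le1+\frac{\pi}{10}\sigma\beta\omega_*<1+\frac{\sigma\beta\omega_*}{3}\le\lambda_{\max}\big(K(e^{\mathbf i\beta\omega_*})\big).\tag{8}$$

*Counting zeros.* The matrix $\Lambda(z)=K(z^\beta)/\chi(z)$ is holomorphic on $|z|\ge1$ and vanishes at infinity. On the unit circle, its eigenvalues are $\lambda_l(\omega)=\mu_l(\omega)/\chi(e^{\mathbf i\omega})$. Here the $\mu_l$ are the ordered eigenvalues of a Hermitian matrix, so they are real, periodic and Lipschitz.

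The closed curves $\lambda_l$ meet the positive real axis finitely often. Every crossing is transversal and clockwise, because $\arg\chi$ has positive derivative. Let $N_=$ count the crossings at $1$, and let $N_>$ count those beyond $1$. By (8), $N_>\ge1$.

For $t$ slightly below $1$, the argument principle gives exactly $N_=+N_>$ zeros of $\det(tI-\Lambda)$ in $|z|>1$. These zeros stay bounded as $t\uparrow1$. So $\det(I-\Lambda)$ has at least that many zeros in $|z|\ge1$.

At a crossing through $1$ at frequency $\omega'$, the quantity $|1-\lambda_l(\omega)|$ is bounded above and below by positive multiples of $|\omega-\omega'|$. The zeros on the circle therefore have total multiplicity exactly $N_=$. At least one zero $z_0$ must satisfy $|z_0|>1$.

*Failure of (5).* We first show that $\ker P(z_0)\cap\ker H=\{0\}$. Let $v$ lie in both kernels, and note that $|\chi(z_0)|>|z_0|^\tau\ge|z_0|^\beta>1$. For $l\notin\{i,j\}$, block row $l$ gives $\chi(z_0)v_l=v_l$, so $v_l=0$. The remaining rows then give $\chi(z_0)v_i=z_0^{-\beta}v_i$ and $\chi(z_0)v_j=z_0^\beta v_j$. Hence $v=0$. The same argument applies to $P(z_0)^\top$.

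It follows that $P^{-1}H$ has a pole at $z_0$. Otherwise, a left null vector of $P(z_0)$ would annihilate $H=P\cdot P^{-1}H$. The leading Laurent coefficient has its columns in $\ker P(z_0)$, so $HP^{-1}H$ also has a pole there.

For a constant initial history $v^0$, equation (2) gives
$$\sum_{k\ge0}(\mathbb Ev^k-v^0)z^{-k}=-\frac{z}{z-1}P(z)^{-1}Hv^0.$$
Thus $H\,\mathbb Ev^k$ is unbounded for some real $v^0$. Put $x^0=\mathrm{Retr}_{x^\star}(tv^0)$ in (5), divide by $t^2$, and let $t\to0$ at fixed $k$. The result would bound $\|H\,\mathbb Ev^k\|$ uniformly in $k$, a contradiction. ∎

### F. The Hessian at Low Noise

In the rest of the appendix, $c$ and $C$ denote positive constants that depend only on the fixed data of Theorem 3. Underlined symbols refer to the noiseless problem.

**Lemma 4.** For small $\varepsilon_0$, every global minimizer satisfies Assumption 1, $\|H\|\le C$ and $\sigma\le C\varepsilon$. Moreover:

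(i) $w^*Hw\ge c\|w\|^2$ for $w\perp\mathcal N$.

(ii) $-\nu_i^\top H_{ij}\nu_j\ge c\|\nu\|^2$ for every link and every real $\nu\in\mathcal N$.

(iii) If $u$ is a normalized twist and $\alpha=\max|u_{ij}-1|$, then $H[u]\succeq(c\alpha^2-C\sigma\alpha)I$.

*Proof.* Without noise, $v^*\underline Hv=\sum_e\|\underline\rho_e(v)\|^2$. A tangent vector whose residuals vanish on a connected spanning subgraph is determined by its value at any one pose. Every such value is attained by an infinitesimal rigid motion. These vectors therefore form exactly $\underline{\mathcal N}$, whose dimension $m$ is that of a single pose. It follows that $\underline H_{ii}\succ0$. Also, for complex $\nu\in\underline{\mathcal N}$,
$$\nu_i^*\underline H_{ij}\nu_j=-\sum_{e=(a,a')\text{ on }\{i,j\}}\|\nu_{a'}\Omega_e^{1/2}\|^2\le-c\|\nu\|^2.\tag{9}$$

With noise, $f(x^\star)\le f(\underline x)\le C\varepsilon^2$. Apply an isometry of $\mathbb R^r$ so that one pose of $x^\star$ equals its true value. Propagating along edges gives $\|x^\star-\underline x\|\le C\varepsilon$. In suitable blockwise orthonormal bases, we then have $\|H-\underline H\|\le C\varepsilon$.

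So all but $m$ eigenvalues of $H$ exceed $c$. On the other hand, $\ker H\supseteq\mathcal N$, and projection onto one pose shows that $\dim\mathcal N\ge m$. This proves Assumption 1 and (i). It also gives a real orthogonal matrix $U$ with $U\mathcal N=\underline{\mathcal N}$ and $\|U-I\|\le C\varepsilon$. Now (9) yields (ii) and $\sigma\le C\varepsilon$.

For (iii), write $v=\nu+w$ with $\nu\in\mathcal N$ and $w\perp\mathcal N$. Since $H\nu=0$,
$$v^*H[u]v=\Phi(\nu,w)-2\sum_{\{i,j\}}\mathrm{Im}(u_{ij})\,\mathrm{Im}(\nu_i^*H_{ij}\nu_j),\tag{10}$$
where
$$\Phi(\nu,w)=w^*H[u]w+2\,\mathrm{Re}\,w^*(H[u]-H)\nu-\sum_{\{i,j\}}|u_{ij}-1|^2\,\mathrm{Re}(\nu_i^*H_{ij}\nu_j).$$
Without noise, the last sum in (10) vanishes by (9). Thus
$$\underline\Phi=\sum_{e=(a,a')}\big\|(u_ev_{a'}-v_a\underline T_e)\Omega_e^{1/2}\big\|^2.$$
Here $u_e=u_{ij}$ for an edge from robot $i$ to robot $j$, and $u_e=1$ within a robot.

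The edges with $u_e=1$ contain a fixed connected spanning subgraph, so $\underline\Phi\ge c\|w\|^2$. An edge with $|u_e-1|=\alpha$ gives $\alpha\|\nu\|\le C(\underline\Phi^{1/2}+\|w\|)$. Together these yield $\underline\Phi\ge c(\|w\|^2+\alpha^2\|\nu\|^2)$.

Comparing the definitions term by term,
$$|\Phi(\nu,w)-\underline\Phi(U\nu,Uw)|\le C\varepsilon(\|w\|+\alpha\|\nu\|)^2.$$
For small $\varepsilon_0$, it follows that $\Phi\ge c\alpha^2\|v\|^2$, since $\alpha\le2$. Combining this with (6) and (10) proves (iii). ∎

### G. Proof of Theorem 3

A normalized signing has $\alpha\in\{0,2\}$. Lemma 4(iii) therefore gives criterion (a) of Theorem 1 when $\varepsilon_0$ is small. It remains to prove the three listed claims.

**Part (a).** Since $\Gamma$ is nonincreasing in $B$, we may assume that $B$ is the largest delay. Put $T=B+1/h$.

*Step 1: low frequencies.* We claim that, for a small constant $c_1$,
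$$\|P(e^\mu)^{-1}\|\le\frac{C}{|\mu|T}\qquad\text{whenever }0<|\mu|\le\omega_0:=c_1/T.\tag{11}$$
Expand
$$P(e^\mu)=H+\mu Q+O(|\mu|^2T^2),\qquad Q=I/h-(B_{ij}H_{ij})_{ij}.$$
We have $\|Q\|\le CT$. Lemma 4(ii) gives $\nu^\top Q\nu\ge cT\|\nu\|^2$ for real $\nu\in\mathcal N$. The compression of the real matrix $Q$ to $\mathcal N$ therefore has an inverse of norm at most $C/T$.

Let $y=P(e^\mu)v$, split $v=\nu+w$ as before, and put $t=|\mu|T$. Projecting onto $\mathcal N^\perp$ and $\mathcal N$ gives
$$\|w\|\le C(\|y\|+t\|v\|),\qquad t\|\nu\|\le C(\|y\|+t\|w\|+t^2\|v\|).$$
Hence $t\|v\|\le C(\|y\|+t^2\|v\|)$. This proves (11) for small $c_1$.

*Step 2: the remaining frequencies.* Let $z=e^{\mathbf i\omega}$ with $\omega_0\le|\omega|\le\pi$. The hypothesis of Lemma 2 holds with
$$\delta=C\sigma\min(\sigma,b|\omega|).$$
Indeed, the bound in Lemma 4(iii) is always at least $-C\sigma^2$. If $b|\omega|\le\sigma$, normalize both $s$ and $u$. Then either $s\equiv1$ and $\alpha\le b|\omega|/2$, or $\alpha\ge1$ and the bound is positive.

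Lemma 2 now gives, with a constant $C_1$ independent of $\omega$,
$$\|H(z)v\|^2\le C_1\,\mathrm{Re}\,v^*H(z)v+C\delta\|v\|^2.$$
Put $y=P(z)v$ and $q=(z-1)v/h=y-H(z)v$. Then
$$\mathrm{Re}\,v^*H(z)v=\mathrm{Re}\,v^*y+\tfrac h2\|q\|^2,\qquad\|v\|\le Ch\|q\|/|\omega|.$$
Substituting,
$$\|H(z)v\|^2\le C_1\,\mathrm{Re}\,v^*y+\vartheta(\omega)\big(\|y\|^2+\|H(z)v\|^2\big),\qquad \vartheta(\omega)=C\Big(h+\frac{\delta h^2}{\omega^2}\Big).$$

On this frequency range, $\delta h^2/\omega^2\le Ch^2\sigma T\min(b,\sigma T)$. This is at most $C(\gamma/\Gamma)^2$ if $B\ge1/h$, and at most $C\sigma^2$ otherwise. Choose $\varepsilon_0$ and the constant $c$ in the theorem so that $\vartheta\le1/2$. Then
$$\|H(z)v\|^2\le2C_1\,\mathrm{Re}\,v^*y+2\vartheta(\omega)\|y\|^2.\tag{12}$$
Since $\vartheta\le\min\{\frac12,C(h+h^2/\omega^2)\}$, its integral over the range is at most $Ch$.

*Step 3: no unstable zeros.* If $y=0$, then (12) gives $H(z)v=0$, and hence $v=0$. Together with (11), this shows that $\det P$ has no zero on the boundary of
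$$\mathcal D_h=\{|z|>1\}\setminus\{e^\mu:|\mu|\le\omega_0\}.$$
The same holds for every smaller $h$, and the boundary varies continuously with $h$. Any zero in $\mathcal D_h$ satisfies $|z-1|\le Ch$. So the number of such zeros does not change as $h\downarrow0$ with the delays fixed.

If this number were positive, the values $(z-1)/h$ would have a limit point $\lambda$ with $\mathrm{Re}\,\lambda\ge0$ and $\det(\lambda I+H)=0$. Moreover $\lambda\ne0$, because $\omega_0/h\to c_1$. This contradicts $H\succeq0$.

Thus $P$ is invertible on $|z|\ge1$ except at $z=1$. The rational matrix
$$G(z)=H(z)P(z)^{-1}=I-\frac{z-1}{h}P(z)^{-1}$$
has norm at most $C$ on the punctured disc in (11). It therefore has no pole in $|z|\ge1$.

*Step 4: the impulse response.* Apply Cauchy's theorem on $\mathcal D_h$ to $P(z)^{-1}/z$, which is $O(|z|^{-2})$ at infinity. The integral over the long arc equals, up to orientation, the integral over the semicircle $|\mu|=\omega_0$, $\mathrm{Re}\,\mu\ge0$. By (11),
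$$\Big\|\int_{\omega_0\le|\omega|\le\pi}P(e^{\mathbf i\omega})^{-1}d\omega\Big\|\le C/T\le Ch.$$
Fix a real vector $y$, and integrate (12) with $v=P(z)^{-1}y$. The interval $|\omega|<\omega_0$ has length at most $Ch$, and $G$ is bounded there. We obtain
$$\int_{-\pi}^\pi\|G(e^{\mathbf i\omega})y\|^2d\omega\le Ch\|y\|^2.$$
Write $G(z)/h=\sum_{l\ge1}G_lz^{-l}$. Parseval's identity gives
$$\sum_l\|G_ly\|^2\le C\|y\|^2/h.\tag{13}$$

*Step 5: random activations.* Rewrite (2) as $v^{k+1}=v^k-h\eta^k+m^k$, where $m^k=-\gamma(\Pi_k-pI)\eta^k$. The $m^k$ are martingale differences, and $\mathbb E\|m^k\|^2\le\gamma h\,\mathbb E\|\eta^k\|^2$. By linearity,
$$\eta^k=\mathbb E\eta^k+\sum_{0\le l<k}G_{k-l}m^l.$$
Any initial history can be produced from zero by finitely many deterministic inputs $m^l$ with $l<0$. So $\mathbb E\eta^k$ is square summable by (13). Orthogonality of martingale differences and (13) give
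$$\sum_{k=0}^K\mathbb E\|\eta^k\|^2\le\sum_{k\ge0}\|\mathbb E\eta^k\|^2+C\gamma\sum_{k=0}^K\mathbb E\|\eta^k\|^2.$$
Decrease $c$ so that $C\gamma\le1/2$. Stability follows.

**Part (b).** The hypothesis forces $\Gamma<1$, and hence $h^2\sigma B\min(b,\sigma B)\ge34^2$. In particular, $\sigma B\ge34$. Take
$$\tau=\lfloor B/2\rfloor,\qquad\beta=\big\lfloor\min\{b/2,\ \sigma\tau/(2\pi)\}\big\rfloor.$$
Then $\tau\ge B/3$, $\beta\ge1$, and $\beta\ge\min(b,\sigma B)/(12\pi)$. Consequently,
$$h^2\sigma\beta\tau\ge34^2/(36\pi)>10.$$
Theorem 2 gives an unstable pattern. Its delays are at most $\tau+\beta\le B$, and its skew is at most $2\beta\le b$.

**Part (c).** With one pose fixed, the noiseless Hessian is positive definite. By the implicit function theorem and the bound $\|x^\star-\underline x\|\le C\varepsilon$, the minimizer with that pose fixed is unique and real analytic in the measurements. The forces $g_{ij}(\xi)$ are then analytic too. It suffices to find a link and a translation $\xi$ for which the force is not identically zero.

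Choose a link $\{i,j\}$ on a cycle and a nonzero translation $\xi$ in $\mathbb R^d$. Replace the measurements on this link by those that would be exact if robot $i$ were translated by $t\xi$. Keep all other measurements exact.

Let $q$ be the tangent vector that translates only robot $i$ by $\xi$. Let $\psi_e=\underline\rho_e(q)$ on the chosen link, and let $\psi_e=0$ elsewhere. If $v$ is the derivative of the minimizer at $t=0$, its residual vector is
$$t\varrho+O(t^2),\qquad\varrho=\underline\rho(v)-\psi.$$
Stationarity makes $\varrho$ orthogonal to the image of the tangent space under $\underline\rho$.

The pose graph stays connected without the chosen link. So $\varrho=0$ would force $v\in\underline{\mathcal N}$ and then $\psi=0$, which is false. Therefore
$$g_{ij}(\xi)=t\langle\varrho,\psi\rangle+O(t^2)=-t\|\varrho\|^2+O(t^2)$$
is not identically zero, and its zero set has measure zero. Translations are commutators, so $\sigma>0$ outside this set. ∎
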